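# Cube-Root Iteration Bounds in Exact Arithmetic for Modified Basis Preconditioners in Interior Point Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many preconditioned conjugate gradient iterations are needed for the Newton systems of interior point methods when the preconditioner is built on one basis matrix. The constraint matrix is any $m\times n$ matrix of full row rank, and the positive diagonal scaling is arbitrary. We choose a suitable basis and replace the diagonal block in the indefinite preconditioner of Al-Jeiroudi, Gondzio and Hall by a block diagonal matrix with at most $2n$ off-diagonal entries. The scaled primal error is then reduced by a factor $\varepsilon$ in $O(1+(d^2/n)^{1/3}\log^{2/3}(1/\varepsilon))$ iterations, where $d=n-m$. The companion method for the normal equations has $d=m$.

A variant with two-sided scaling replaces $d$ by a leverage score parameter which, in the limit, is controlled by the degeneracy of the linear program. It uses five pairs of basis solves per iteration, needs $O(\log(1/\varepsilon))$ further iterations, and measures the error against the initial primal-dual error.

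All results assume exact arithmetic. The counts exclude the construction of the preconditioner, which depends on the matrix, the scaling and $\varepsilon$, but not on the right-hand side.

## 1 Introduction

This paper deals with the linear systems that arise when a primal-dual interior point method is applied to the pair of linear programs

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Throughout, $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. Up to the sign of $\Delta x$, the Newton direction solves the *augmented system* [21]

$$K\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix},\qquad K=\begin{bmatrix}\Theta^{-1}&A^T\\ A&0\end{bmatrix},\tag{1}$$

where $\Theta$ is diagonal with entries $\theta_j=x_j/s_j>0$. Eliminating $\Delta x=\Theta(f-A^T\Delta y)$ gives the *normal equations*

$$A\Theta A^T\Delta y=A\Theta f-g.\tag{2}$$

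A basis preconditioner uses a partition $A=[B,N]$ with $B$ nonsingular, and needs the factors of $B$ only. Oliveira and Sorensen [15] developed such preconditioners for general linear programs. Al-Jeiroudi, Gondzio and Hall [1] applied preconditioned conjugate gradients (PCG) directly to (1) with an indefinite basis preconditioner. Their main result [1, Theorem 5] bounds the error in $\Delta x$, in the $\Theta^{-1}$-norm, by polynomial min-max problems on the spectra of $I+WW^T$ and $I+W^TW$, where

$$W=\Theta_B^{-1/2}B^{-1}N\Theta_N^{1/2}.\tag{3}$$

It does not bound these spectra from above, so it gives no iteration count.

Several counts follow from other work. Let $0<\varepsilon\le1/2$ be the required error reduction and put $L=\ln(2/\varepsilon)$. Monteiro, O'Neal and Tsuchiya [14] showed that choosing columns greedily by $\theta_j$, as in [1], bounds $\|W\|$ independently of $\Theta$. Their bound depends on $A$ and may be arbitrarily large. Schork and Gondzio [17] work with bases of approximately maximum volume. At maximum volume $\|W\|_F^2\le m(n-m)$, which gives $O(\sqrt{m(n-m)}\,L)$ iterations. The trace argument of Spielman and Woo [20] lowers this to $O((m(n-m))^{1/3}L^{2/3}+L)$. The conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [9], recently proved for rank two [18], would give $O(\sqrt n\,L)$.

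One may also reweight columns. A sum of rank-one matrices of order $d$ is approximated by $d+O(h)$ reweighted terms with relative condition number $O(d^2/h^2)$ [4, 12]. Handling the extra terms by a dense matrix with $O(n)$ entries gives $O((1+d/\sqrt n)L)$ iterations, where $d$ is $m$ or $n-m$. At fixed accuracy, this is the best count with $O(n)$ additional storage that we can derive from the literature.

In this paper we go further in two ways.

(i) We keep the algorithm, the norm and the block triangular form used in [1], but choose $B$ differently and allow at most $2n$ off-diagonal entries in the middle block of the preconditioner. We prove that

$$8\left\lceil\sqrt2\,(d^2L^2/n)^{1/3}\right\rceil\tag{4}$$

iterations suffice, with $d=n-m$ for (1) and $d=m$ for (2). For $n=2m$ and fixed $\varepsilon$ this is $O(m^{1/3})$. The maximum volume bound is $O(m^{2/3})$, and both sparsification and the conjecture of [9] give $O(m^{1/2})$.

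(ii) For a variant that scales basic and nonbasic variables simultaneously, we replace $d$ by a parameter $\delta\le1+\min\{m,n-m\}$ which can stay bounded as the dimensions grow. The count is $O((\delta^2L^2/\sigma)^{1/3}+L)$ with $O(\sigma)$ additional stored numbers, for any $\sigma\ge\delta$. This variant uses up to five pairs of basis solves per iteration, and its primal error is measured against the initial primal-dual error.

Like the theorem of [1], these are results in exact arithmetic. Our construction costs more than a direct solution of (1), and the blocks it produces have widely different magnitudes. The results show what a preconditioner of this form and size can achieve. We make no claim about floating point performance.

The remaining sections are arranged as follows. In Section 2, we fix notation and introduce $\delta$. In Section 3, we define the preconditioner, and in Section 4 we analyse its spectrum. In Section 5, we prove (4). In Section 6, we construct the basis and discuss the computation of the blocks. In Section 7, we prove the bound in terms of $\delta$. Section 8 contains our conclusions.

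## 2 The scaled Newton system

We use $B$ and $N$ both for the submatrices and for their index sets. Norms without a subscript are Euclidean or spectral, and all constants in $O(\cdot)$ are absolute. Let

$$V=\operatorname{range}(\Theta^{1/2}A^T),\qquad V^\perp=\ker(A\Theta^{1/2}).$$

For any basis, (3) gives

$$v\in V\iff v_N=W^Tv_B,\qquad u\in V^\perp\iff u_B=-Wu_N.\tag{5}$$

Let $\Pi$ be the orthogonal projector onto $V$. Its diagonal entries $\pi_j$, the *leverage scores*, lie in $[0,1]$ and sum to $m$. We define

$$\delta=1+\sum_{j=1}^n\min\{\pi_j,1-\pi_j\}\ \le\ 1+\min\{m,n-m\}.\tag{6}$$

Near a strictly complementary solution the entries of $\Theta$ separate according to the optimal partition $(\mathcal B,\mathcal N)$ [21]. This has the following effect on $\delta$.

**Lemma 1** *Fix $A$ and a partition $(\mathcal B,\mathcal N)$ of its columns, and let $r_{\mathcal B}=\operatorname{rank}A_{\mathcal B}$. If $\theta_j/\theta_i\to0$ for all $i\in\mathcal B$ and $j\in\mathcal N$, then*

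$$\limsup\delta\le1+(|\mathcal B|-r_{\mathcal B})+(m-r_{\mathcal B}).$$

**Proof** The number $\sum_{j\in\mathcal B}\pi_j$ is the sum of the eigenvalues of the pencil $(A_{\mathcal B}\Theta_{\mathcal B}A_{\mathcal B}^T,\,A\Theta A^T)$. These lie in $[0,1]$, and $m-r_{\mathcal B}$ of them vanish. On the range of $A_{\mathcal B}$ the Rayleigh quotient tends uniformly to one, so the sum tends to $r_{\mathcal B}$. The claim follows from

$$\delta-1\le\sum_{j\in\mathcal B}(1-\pi_j)+\sum_{j\in\mathcal N}\pi_j=|\mathcal B|+m-2\sum_{j\in\mathcal B}\pi_j.\qquad\square$$

For the optimal partition, the two brackets in Lemma 1 are the dimensions of the primal and dual optimal faces.

## 3 The modified indefinite preconditioner

For a symmetric positive definite matrix $G$ of order $n-m$, we precondition (1) with

$$P=\begin{bmatrix}&&B^T\\ &\Theta_N^{-1/2}G^{-1}\Theta_N^{-1/2}&N^T\\ B&N&\end{bmatrix}.\tag{7}$$

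The preconditioner of [1] is the case $G=I$. Our $G$ is block diagonal after a permutation. We treat two methods together and associate a positive definite matrix $S$ of order $d$ with each.

**Method I.** Apply PCG to (1) with the preconditioner (7), from any starting point with $A\Delta x^{(0)}=g$. Here $d=n-m$ and $S=I+W^TW$. Both starting points of [1] are admissible.

**Method II.** Apply PCG to (2) with the preconditioner $B\Theta_B^{1/2}G^{-1}\Theta_B^{1/2}B^T$, where $G$ has order $m$, from any $\Delta y^{(0)}$. Set $\Delta x^{(j)}=\Theta(f-A^T\Delta y^{(j)})$. Here $d=m$ and $S=I+WW^T$.

### 3.1 Solving equations with P

The system $Pz=r$ is solved by the substitutions

$$z_y=B^{-T}r_B,\qquad z_N=\Theta_N^{1/2}G\,\Theta_N^{1/2}(r_N-N^Tz_y),\qquad z_B=B^{-1}(r_y-Nz_N).\tag{8}$$

Thus $G$ enters through a single product, and the same holds in Method II. If $G$ has $O(n)$ nonzeros, an iteration of either method needs one solve with $B$, one with $B^T$, and $O(\operatorname{nnz}(A)+n)$ other operations, as in [1].

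## 4 Spectral analysis

We shall see that convergence depends on the spectrum of $GS$. The plan is to confine all but $h$ eigenvalues to a short interval and to merge the remaining $h$ into $k$ multiple eigenvalues. The merging takes only about $h^2/k$ stored numbers.

This is an inverse eigenvalue problem with multiple eigenvalues, of the kind studied in [8]. Fixed point arguments for well separated target eigenvalues are classical when the unknown matrix is diagonal [11], and we use a block version. A comparable exchange of $k$ matrix-vector products for a factor $k$ in storage occurs, by a different mechanism, in the block Krylov solver of [7].

**Theorem 2** *Let $S$ and $R$ be symmetric positive definite of order $d$. Let $Y=[Y_1,\dots,Y_k]$ have $h$ linearly independent columns, with $\nu_i\ge1$ of them in $Y_i$. Suppose that $0<\alpha\le\beta$ and*

$$S\succeq\alpha R^{-1},\qquad r^TRr\le\beta\,r^TS^{-1}r\quad\text{whenever }Y^Tr=0.\tag{9}$$

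*Then there is a symmetric positive definite $H=\operatorname{diag}(H_1,\dots,H_k)$, with $H_i$ of order $\nu_i$, such that for $G=R+YHY^T$ the spectrum of $GS$ lies in*

$$[\alpha,\beta]\cup\{\mu_1,\dots,\mu_k\},\qquad \mu_i>\beta.\tag{10}$$

*If $h=d$, the $\mu_i$ are the only eigenvalues.*

**Proof** Put $M=S^{1/2}RS^{1/2}$ and $U=S^{1/2}Y$, so that $GS$ is similar to $M+UHU^T$. By (9), $M\succeq\alpha I$, and $z^TMz\le\beta\|z\|^2$ on $\ker U^T$. Hence, for every $H\succeq0$, all eigenvalues are at least $\alpha$ and at most $h$ of them exceed $\beta$. It remains to produce distinct eigenvalues $\mu_i>\beta$ with multiplicities at least $\nu_i$.

Rescale $Y$ so that $\|U\|\le1$, and choose $\gamma\ge\max\{1,\beta,\|M\|\}$ with $\Gamma=U^TU\succeq\gamma^{-1}I$. For a small absolute constant $c_0>0$, set

$$\eta=c_0\gamma^{-7},\qquad\mu_i=\eta^{-i},\qquad\Gamma^{(i)}=U^T(I-\eta^iM)^{-1}U=\Gamma+O(\gamma\eta).$$

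We look for $H_j=\mu_jQ_j^{-1}$. Suppose that $\xi$ is a null vector of

$$\Gamma^{(i)}-\operatorname{diag}(\eta^{j-i}Q_j)_{j=1}^k.\tag{11}$$

Then $z=(\mu_iI-M)^{-1}U\xi$ satisfies $U^Tz=H^{-1}\xi$, and so $(M+UHU^T)z=\mu_iz$. The map $\xi\mapsto z$ is injective. It therefore suffices to give (11) nullity $\nu_i$ for every $i$.

Fix $i$. Let the subscripts $<$, $>$ and $\circ$ denote the blocks with $j<i$, $j>i$ and $j\ne i$, respectively. Write $Q=\operatorname{diag}(Q_j)$ and

$$E=\operatorname{diag}(\eta^{\max\{i-j,0\}}I)_{j\ne i},\qquad F=\operatorname{diag}(\eta^{\max\{j-i,0\}}I)_{j\ne i},\qquad\Omega=E\Gamma^{(i)}_{\circ\circ}-FQ_\circ.$$

The $\circ\circ$ block of (11) is $E^{-1}\Omega$. If $\Omega$ is nonsingular, (11) has nullity $\nu_i$ exactly when the Schur complement of this block vanishes, that is, when

$$Q_i=\Phi_i(Q):=\Gamma^{(i)}_{ii}-\Gamma^{(i)}_{i\circ}\,\Omega^{-1}E\,\Gamma^{(i)}_{\circ i}.\tag{12}$$

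Terms involving empty blocks are omitted. Note that $\Phi_i(Q)$ is symmetric when $Q$ is.

Let $Q_i^0=\Gamma_{ii}-\Gamma_{i>}\Gamma_{>>}^{-1}\Gamma_{>i}$. This is a Schur complement in a principal submatrix of $\Gamma$, so $\gamma^{-1}I\preceq Q_i^0\preceq I$. Let $\mathcal Q$ be the set of symmetric block diagonal $Q$ with $\|Q-Q^0\|\le1/(2\gamma)$. Every $Q\in\mathcal Q$ satisfies $(2\gamma)^{-1}I\preceq Q\preceq\frac32I$, and

$$\Omega=\Omega_0+O(\gamma\eta),\qquad\Omega_0=\begin{bmatrix}-Q_<&0\\ \Gamma_{><}&\Gamma_{>>}\end{bmatrix},\qquad\|\Omega_0^{-1}\|\le5\gamma^2.$$

For small $c_0$ we get $\|\Omega^{-1}\|\le10\gamma^2$ and $\Omega^{-1}=\Omega_0^{-1}+O(\gamma^5\eta)$. Since $E=\operatorname{diag}(0,I)+O(\eta)$ and $F=\operatorname{diag}(I,0)+O(\eta)$, it follows that

$$\Omega^{-1}E=\operatorname{diag}(0,\Gamma_{>>}^{-1})+O(\gamma^5\eta),\qquad F\Omega^{-1}E=O(\gamma^5\eta).$$

The first estimate gives $\Phi_i(Q)=Q_i^0+O(\gamma^5\eta)$. For another point $Q'\in\mathcal Q$, with corresponding matrix $\Omega'$, we have

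$$\Phi_i(Q)-\Phi_i(Q')=-\Gamma^{(i)}_{i\circ}\,\Omega^{-1}(Q_\circ-Q'_\circ)\,F\Omega'^{-1}E\,\Gamma^{(i)}_{\circ i}.$$

By the second estimate this has norm $O(\gamma^7\eta)\|Q-Q'\|$. Thus, for small enough $c_0$, the map $\Phi=\operatorname{diag}(\Phi_i)$ sends $\mathcal Q$ into itself and is a contraction with factor $1/2$. Its fixed point is positive definite and satisfies (12) for all $i$. □

Once (10) holds, we can use the polynomial of Axelsson and Lindskog [3]. Multiply $\prod_i(1-\lambda/\mu_i)$ by the Chebyshev polynomial of degree $l$ for $[\alpha,\beta]$, normalised to one at zero. Each linear factor lies in $[0,1]$ on $[\alpha,\beta]$. The product $\phi$ has degree $k+l$ and satisfies

$$\phi(0)=1,\qquad|\phi(\lambda)|\le2\exp\bigl(-2l\sqrt{\alpha/\beta}\bigr)\quad\text{on the set (10)}.\tag{13}$$

To keep $G$ sparse we need (9) with $R$ diagonal and $Y$ made of unit vectors. The next lemma, proved in Section 6, provides this.

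**Lemma 3** *For either method and every integer $1\le h\le d$, there are a basis $B$, a positive diagonal matrix $R$ and a matrix $Y$ of $h$ distinct columns of $I_d$ for which (9) holds with $\alpha=1/12$ and $\beta=16d^2/h^2$. Moreover, $S\preceq196d^3R^{-1}$ and $\|S\|=O(nd^3)$.*

## 5 The preconditioned conjugate gradient method

Write $e^{(j)}=\Delta x^{(j)}-\Delta x$. In Method I, $\|e^{(j)}\|_{\Theta^{-1}}$ is the $K$-norm of the error used in [1].

### 5.1 Reduction to a positive definite system

The following reduction is standard for constraint preconditioners [10, 16]. We include it to cover a general $G$.

**Lemma 4** *In exact arithmetic neither method breaks down before $e^{(j)}=0$, at which point we stop. For every polynomial $\phi$ of degree at most $j$ with $\phi(0)=1$,*

$$\|e^{(j)}\|_{\Theta^{-1}}\le\max_{\lambda\in\Lambda(GS)}|\phi(\lambda)|\;\|e^{(0)}\|_{\Theta^{-1}},$$

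*where $\Lambda(GS)$ is the spectrum of $GS$.*

**Proof** For Method I let

$$Z=\begin{bmatrix}-B^{-1}N\\ I\end{bmatrix}\Theta_N^{1/2},\qquad\text{so that}\quad AZ=0,\quad Z^T\Theta^{-1}Z=S.$$

Consider a residual $r=[r_x,0]$ and put $\hat r=Z^Tr_x$. By (8), the $x$-part of $P^{-1}r$ is $ZG\hat r$, so $r^TP^{-1}r=\hat r^TG\hat r$. If a direction $z$ has $x$-part $Z\xi$, then the last block of $Kz$ is zero, $Z^T(Kz)_x=S\xi$ and $z^TKz=\xi^TS\xi$.

The initial residual has a zero last block. By induction, all residuals and directions have the forms above, and $e^{(j)}=Z\hat e^{(j)}$ with $\hat r^{(j)}=-S\hat e^{(j)}$. The vectors $\hat r$ and $\xi$ and the step lengths obey the PCG recurrences for $S$ with preconditioner $G^{-1}$. Since $\|e^{(j)}\|_{\Theta^{-1}}=\|\hat e^{(j)}\|_S$, the usual positive definite bound applies.

For Method II, $A\Theta A^T=B\Theta_B^{1/2}S\,\Theta_B^{1/2}B^T$, so the preconditioned matrix is similar to $GS$. In addition, $\|e^{(j)}\|_{\Theta^{-1}}=\|\Delta y^{(j)}-\Delta y\|_{A\Theta A^T}$ is the norm that PCG minimises. □

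### 5.2 The rate of convergence

**Theorem 5** *Let $A$ have full row rank, let $\Theta$ be positive diagonal, and consider Method I ($d=n-m$) or Method II ($d=m$) in exact arithmetic. For all integers $1\le k\le h\le d$ there are a basis $B$ and a positive definite $G$, diagonal apart from $k$ blocks of order at most $\lceil h/k\rceil$, such that*

$$\|e^{(k+l)}\|_{\Theta^{-1}}\le2\exp\Bigl(-\frac{lh}{7d}\Bigr)\|e^{(0)}\|_{\Theta^{-1}},\qquad l=0,1,\dots,\tag{14}$$

*for every right-hand side and every admissible starting point. If $h=d$, then $e^{(k)}=0$.*

**Proof** Take $B$, $R$ and $Y$ from Lemma 3, split the columns of $Y$ into $k$ groups as evenly as possible, and apply Theorem 2. The matrix $G=R+YHY^T$ has the stated pattern, and

$$2\sqrt{\alpha/\beta}=\frac{2h}{\sqrt{192}\,d}\ge\frac h{7d}.$$

Lemma 4 and (13) give (14). If $h=d$, the polynomial $\prod_i(1-\lambda/\mu_i)$ vanishes on the whole spectrum. □

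**Corollary 6** *Under the assumptions of Theorem 5, let $0<\varepsilon\le1/2$ and $L=\ln(2/\varepsilon)$. The matrices $B$ and $G$ can be chosen, independently of the right-hand side, so that the error is reduced by the factor $\varepsilon$ within*

*(a) $8\lceil\sqrt{dL/\nu}\,\rceil$ iterations, with all blocks of $G$ of order at most a prescribed integer $\nu\ge1$;*

*(b) $8\lceil\sqrt2\,(d^2L^2/n)^{1/3}\rceil$ iterations, with at most $2n$ off-diagonal nonzeros in $G$.*

**Proof** Let $k=\lceil\sqrt{dL/\nu}\,\rceil$. If $k\nu\le d$, take $h=k\nu$ and $l=7k$ in (14). Then $lh/(7d)=k^2\nu/d\ge L$. If $k\nu>d$, take $h=d$ and use $\lceil d/\nu\rceil\le k$ blocks, which gives termination within $k$ iterations. This proves (a).

For (b), suppose first that $n^2<dL$. The stated count then exceeds $d$, so $G=I$ suffices. Otherwise apply (a) with

$$\nu=\bigl\lfloor(n^2/(dL))^{1/3}\bigr\rfloor\ge\tfrac12\bigl(n^2/(dL)\bigr)^{1/3},$$

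which gives the count. If $\nu\le dL$, the blocks contain at most $k\nu^2\le2\sqrt{dL\nu^3}\le2n$ entries. If $\nu>dL$, then $n^2\ge\nu^3dL>d^4$, and $G$ has fewer than $n$ entries in total. □

## 6 Identifying the matrix B and computing G

We need three known selection results. Each has a deterministic polynomial time algorithm. Let $\psi_1,\dots,\psi_t\in\mathbb R^d$ and $\Psi=\sum_j\psi_j\psi_j^T$.

**(S1)** (Batson, Spielman and Srivastava [4].) There are weights $w_j\ge0$, at most $4d$ of them nonzero, with $\Psi\preceq\sum_jw_j\psi_j\psi_j^T\preceq9\Psi$.

**(S2)** (Spielman and Srivastava [19, Theorem 2].) If $\Psi=I$ and $1\le h<d$ is an integer, then some $d-h$ of the vectors form a matrix whose smallest singular value is at least

$$\bigl(1-\sqrt{1-h/d}\,\bigr)\sqrt{d/t}\ \ge\ \frac{h}{2\sqrt{dt}}.$$

**(S3)** (Avron and Boutsidis [2].) If $\Psi=I$, then some $d$ of the vectors form a nonsingular matrix whose inverse has norm at most $\sqrt{dt}$.

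### 6.1 Identifying the columns of B

**Proof of Lemma 3** Take an $n\times d$ matrix whose columns are an orthonormal basis of $V^\perp$ in Method I, and of $V$ in Method II. Denote its rows by $\psi_j^T$, so that $\sum_j\psi_j\psi_j^T=I$.

Suppose that $C$ is a set of $d$ indices for which $X_C=[\psi_j]_{j\in C}$ is nonsingular. Then a vector $u$ in the subspace is determined by $u_C$. Hence $C$ is the set $N$ (Method I) or the set $B$ (Method II) of a basis partition. By (5), $\|u\|^2=u_C^TSu_C$, and therefore $S^{-1}=X_C^TX_C$.

We now choose $C$. The vectors with $\|\psi_j\|^2<1/(4n)$ contribute at most $\frac14I$ to $\sum_j\psi_j\psi_j^T$. Apply (S1) to the other vectors and multiply the weights by $4/3$. This gives at most $4d$ positive weights with

$$I\preceq\Sigma:=\sum_jw_j\psi_j\psi_j^T\preceq12I,\qquad w_j\le48n.$$

The vectors $\hat\psi_j=\sqrt{w_j}\,\Sigma^{-1/2}\psi_j$ with $w_j>0$ satisfy $\sum_j\hat\psi_j\hat\psi_j^T=I$. By (S2), some $d-h$ of them, indexed by $C'$, have smallest singular value at least $h/(4d)$. If $h=d$, let $C'$ be empty.

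Project all the $\hat\psi_j$ onto the $h$-dimensional orthogonal complement of the chosen ones. Applying (S3) to the projections gives a set $J$ of $h$ further indices. Let $C=C'\cup J$ and $\hat X_C=[\hat\psi_j]_{j\in C}$. In suitable orthonormal coordinates $\hat X_C$ is block triangular. Its norm is at most one, and its diagonal blocks have inverses of norm at most $4d/h$ and $2\sqrt{dh}$. Hence

$$\|\hat X_C^{-1}\|\le4d/h+2\sqrt{dh}+8d\sqrt{d/h}\le14d^{3/2}.$$

Set $R=\operatorname{diag}(1/w_j)_{j\in C}$ and let $Y$ consist of the unit vectors indexed by $J$. Then

$$\hat X_C^T\hat X_C\ \preceq\ R^{-1/2}S^{-1}R^{-1/2}=\hat X_C^T\Sigma\hat X_C\ \preceq\ 12I.$$

The upper bound is the first condition in (9). The lower bound, restricted to vectors supported on $C'$, gives the second. Without that restriction it gives $S\preceq196d^3R^{-1}\preceq9408\,nd^3I$. □

The bound on $\|S\|$ ensures that the fast rate is not offset by a poor starting point. In Method I, the choice $\Delta x^{(0)}=[B^{-1}g,0]$ has $e_N^{(0)}=-\Delta x_N$, so that

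$$\|e^{(0)}\|^2_{\Theta^{-1}}\le\|S\|\,\|\Delta x\|^2_{\Theta^{-1}}=O(nd^3)\,\|\Delta x\|^2_{\Theta^{-1}}.$$

### 6.2 Computing the blocks

The matrix $H$ is defined by a fixed point, but finitely many steps of the contraction suffice. By Lemma 3 and $S\succeq I$, we can take $\gamma=n^{O(1)}$ in Theorem 2, and then $\mu_k=n^{O(k)}$.

After $t$ steps of $Q\leftarrow\Phi(Q)$ from $Q^0$, the error in $H$ is at most $2\gamma\mu_k2^{-t}$. Since $\|U\|\le1$, the eigenvalues of $M+UHU^T$ move by no more than this. The polynomial $\phi$ used for Corollary 6, of degree $j$, has all its roots in $[1/12,\infty)$. Hence $|\phi'|\le j(24\mu_k)^j$ on $[0,2\mu_k]$.

Consequently $t=O(jk\log n+L)$ steps give Corollary 6 with $2\varepsilon$ in place of $\varepsilon$. The whole construction takes a number of arithmetic operations polynomial in $n$ and $L$. This argument asks for high accuracy in $H$, which is to be expected: a tight cluster of large eigenvalues need not behave like a single eigenvalue [5].

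## 7 A bound independent of the dimensions

Method I benefits from small $n-m$, and Method II from small $m$. However, $\delta$ may be small when both are large. To exploit this we scale the basic and nonbasic variables together.

In this section, products, quotients and powers of vectors are taken entrywise. For $w\ge0$ we write $\langle u,v\rangle_w=\sum_jw_ju_jv_j$ and $\|u\|_w^2=\langle u,u\rangle_w$. We need one more selection result.

**(S4)** (Cohen, Nelson and Woodruff [6, Section 4].) If $\sum_j\psi_j\psi_j^T\preceq I$ and $\sum_j\|\psi_j\|^2\le\tau$ with $\tau\ge1$, there are weights $w_j\ge0$, with $O(\tau)$ nonzero, such that $\|\sum_j(w_j-1)\psi_j\psi_j^T\|\le\frac12$.

### 7.1 Two-sided weights

Let $\mathcal L=\{j:\pi_j\le1/2\}$ and let $\mathcal H$ be its complement. We sparsify $\mathcal L$ in $V$ and $\mathcal H$ in $V^\perp$. For graphs these operations correspond to deleting and contracting edges, which are combined for a different purpose in [13]. The next lemma shows that the two can be made compatible.

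**Lemma 7** *There are vectors $p,q\ge0$, supported on $O(\delta)$ indices of $\mathcal L$ and $\mathcal H$ respectively, such that for all $u\in V^\perp$ and $v\in V$*

$$\|u\|_q^2\le\tfrac32\|u\|^2_{1/(1+p)},\qquad\|v\|_p^2\le11\|v\|^2_{1/(1+q)},\tag{15}$$

$$\|u_{\mathcal H}\|^2\le2\|u\|_q^2+\|u_{\mathcal L}\|^2_{1/(1+p)},\qquad\|v_{\mathcal L}\|^2\le11\bigl(\|v\|_p^2+\|v_{\mathcal H}\|^2_{1/(1+q)}\bigr).\tag{16}$$

**Proof** Apply (S4) to the rows indexed by $\mathcal L$ of an orthonormal basis of $V$. This gives $p$, with $O(\delta)$ nonzeros, such that

$$\bigl|\,\|v\|_p^2-\|v_{\mathcal L}\|^2\bigr|\le\tfrac12\|v\|^2,\qquad v\in V.\tag{17}$$

Next consider $\mathcal U=(1+p)^{-1/2}V^\perp$. The vectors of $\mathcal U$ that vanish on the support of $p$ lie in $V^\perp$, and they form a subspace of codimension $O(\delta)$ in $\mathcal U$. The diagonal entries indexed by $\mathcal H$ of the projector onto $\mathcal U$ therefore sum to at most

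$$\sum_{j\in\mathcal H}(1-\pi_j)+O(\delta)=O(\delta).$$

A second application of (S4) gives $q$ with

$$\bigl|\,\|u\|_q^2-\|u_{\mathcal H}\|^2\bigr|\le\tfrac12\|u\|^2_{1/(1+p)},\qquad u\in V^\perp.$$

Since $p$ vanishes on $\mathcal H$, both inequalities for $u$ follow.

For the inequalities on $V$, let $(w,w')$ be either $(p,\mathbf 1)$ or $(\mathbf 1_{\mathcal L},\,p+\mathbf 1_{\mathcal H})$. In both cases $w,w'\le1+p$, and on $\mathcal H$ we have $w=0$ and $w'=1$. By (17), $\|\cdot\|_{w'}$ is a norm on $V$ and $\|v\|_w^2\le2\|v\|_{w'}^2$ there.

Fix $v\in V$ and choose $\tilde v\in V$ so that $\langle\tilde v,\cdot\rangle_{w'}=\langle v,\cdot\rangle_w$ on $V$. Then $\|\tilde v\|_{w'}\le\sqrt2\|v\|_w$. The vector $u=wv-w'\tilde v$ belongs to $V^\perp$ and satisfies

$$u_{\mathcal H}=-\tilde v_{\mathcal H},\qquad\|u\|_{1/(1+p)}\le(1+\sqrt2)\|v\|_w.$$

The first inequality in (15) now gives

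$$\|\tilde v\|^2_{w'(1+q)}=\|\tilde v\|_{w'}^2+\|u\|_q^2\le\bigl(2+\tfrac32(1+\sqrt2)^2\bigr)\|v\|_w^2\le11\|v\|_w^2.$$

By the Cauchy–Schwarz inequality,

$$\|v\|_w^2=\langle\tilde v,v\rangle_{w'}\le\sqrt{11}\,\|v\|_w\|v\|_{w'/(1+q)}.$$

The two choices of $(w,w')$ yield the two inequalities for $v$. □

### 7.2 The basis and the scaled matrix

Given a basis, define

$$D=\operatorname{diag}(1+p_B,\,1+q_N),\qquad\widetilde W=D_B^{-1/2}WD_N^{-1/2},\qquad T=D^{-1/2}\begin{bmatrix}I&-W\\ W^T&I\end{bmatrix}D^{-1/2}.$$

For $J\subseteq B$, let $\widetilde W_J$ consist of the rows of $\widetilde W$ indexed by $J$.

**Lemma 8** *For every basis, $\|T^{-1}\|\le26$. For every integer $h\ge1$ there are a basis $B$, a set $J\subseteq B$ with $|J|\le h$, and a number $\rho=O(1+\delta/h)$ such that*

$$\|\widetilde W\chi\|\le\rho\|\chi\|\quad\text{whenever }\widetilde W_J\chi=0.\tag{18}$$

**Proof** Given $z\in\mathbb R^n$, take $v\in V$ and $u\in V^\perp$ with $v_B=z_B$ and $u_N=z_N$, and put $r=u+v$. By (5), $TD^{1/2}z=D^{-1/2}r$ and $z^Tr=\|z\|^2$. Let $a=\|D^{1/2}z\|$ and $t=\|D^{-1/2}r\|$, so that $\|z\|^2\le at$. Using (15) and $D\succeq I$, we obtain

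$$\begin{aligned}a^2&\le\|z\|^2+\|v\|_p^2+\|u\|_q^2\\ &\le\|z\|^2+11\bigl(\|z_B\|^2+\|D_N^{-1/2}(r_N-z_N)\|^2\bigr)+\tfrac32\bigl(\|z_N\|^2+\|D_B^{-1/2}(r_B-z_B)\|^2\bigr)\\ &\le25\|z\|^2+22t^2\ \le\ 25at+22t^2.\end{aligned}$$

Hence $a\le26t$, which is the first claim.

For the second claim, let $\mathcal E$ be the union of the supports of $p$ and $q$, and put $\mathcal H_0=\mathcal H\setminus\mathcal E$. Let $\omega=(1+p)/(1+q)$ and $\hat V=\omega^{1/2}V$, so that $\hat V^\perp=\omega^{-1/2}V^\perp$. We say that an index set *extends with factor* $\rho$ if every vector on that set is the restriction of an element of $\hat V$ whose norm is at most $\rho$ times as large.

The first inequality in (16) gives $\|\hat u_{\mathcal H_0}\|^2\le\frac23\|\hat u\|^2$ on $\hat V^\perp$. The principal submatrix on $\mathcal H_0$ of the projector onto $\hat V$ is thus at least $\frac13I$. Hence $\mathcal H_0$ extends with factor $\sqrt3$.

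It follows that $\hat V_0=\{\hat v\in\hat V:\hat v_{\mathcal H_0}=0\}$ has dimension $m_0=m-|\mathcal H_0|$. The second inequality in (16) gives $\|\hat v\|^2\le12\|\hat v_{\mathcal E}\|^2$ on $\hat V_0$. The restriction of $\hat V_0$ to $\mathcal E$ therefore also has dimension $m_0$, and $m_0\le|\mathcal E|$.

If $m_0>h$, apply (S2) to the rows of an orthonormal basis of this restriction. We obtain a set $\mathcal E'\subseteq\mathcal E$ of size $m_0-h$ that extends, by elements of $\hat V_0$, with factor $2\sqrt{12}\,|\mathcal E|/h$. If $m_0\le h$, let $\mathcal E'$ be empty.

Now let $B'=\mathcal H_0\cup\mathcal E'$. Extending first from $\mathcal H_0$ and then correcting the values on $\mathcal E'$ shows that $B'$ extends with factor

$$\sqrt3+2\sqrt{12}\,(1+\sqrt3)\,|\mathcal E|/h\ \le\ \rho:=2+19|\mathcal E|/h.$$

In particular, the columns of $A$ indexed by $B'$ are independent. Complete them to a basis $B=B'\cup J$. Then $|J|\le h$.

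Let $\xi\in\mathbb R^B$. Since $\omega\le1+p$, the extension property gives $v\in V$ with $\|v\|_\omega\le\rho\|\xi\|$ such that $\xi'=D_B^{1/2}v_B$ agrees with $\xi$ on $B'$. Since $\omega\ge1/(1+q)$,

$$\|\widetilde W^T\xi'\|=\|D_N^{-1/2}v_N\|\le\rho\|\xi\|.$$

If $\widetilde W_J\chi=0$, then $\xi^T\widetilde W\chi=\xi'^T\widetilde W\chi\le\rho\|\xi\|\|\chi\|$. As $\xi$ is arbitrary, (18) follows. □

### 7.3 The convergence of the two-sided method

Take any starting point $(\Delta\bar x,\Delta\bar y)$ with $A\Delta\bar x=g$, and put

$$\bar r=\Theta^{1/2}(f-\Theta^{-1}\Delta\bar x-A^T\Delta\bar y).$$

Then $\bar r=u^*+v^*$, where $u^*=\Theta^{-1/2}(\Delta x-\Delta\bar x)\in V^\perp$ and $v^*=\Theta^{1/2}A^T(\Delta y-\Delta\bar y)\in V$. Thus $\|\bar r\|$ is the initial primal-dual error:

$$\|\bar r\|^2=\|\Delta\bar x-\Delta x\|^2_{\Theta^{-1}}+\|\Delta\bar y-\Delta y\|^2_{A\Theta A^T}.$$

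By (5), the vector $\zeta^*=D^{1/2}[v_B^*,u_N^*]$ solves $T\zeta=D^{-1/2}\bar r$.

**Method III.** Apply PCG to $T^TT\zeta=T^TD^{-1/2}\bar r$ from $\zeta^{(0)}=0$, with preconditioner $G^{-1}$. Here $G=I+YHY^T$, the matrix $H$ is block diagonal, and $Y$ is a maximal independent set of columns of $\operatorname{diag}(\widetilde W\widetilde W_J^T,\ \widetilde W_J^T)$. With $z=D^{-1/2}\zeta^{(j)}$, return

$$\Delta x^{(j)}=\Delta\bar x+\Theta^{1/2}[\bar r_B-z_B,\ z_N].$$

The matrices $W$ and $Y$ are applied through the factors of $B$ and are not stored. A product with $T^TT$ takes two solves with each of $B$ and $B^T$. A product with $G\ne I$ takes at most three more with each. As in Method II, the iterates satisfy $A\Delta x^{(j)}=g$ only approximately.

**Theorem 9** *Let $A$ have full row rank, let $\Theta$ be positive diagonal, and let $\delta$ be given by (6). Let $0<\varepsilon\le1/2$ and $L=\ln(2/\varepsilon)$. The data of Method III can be chosen, independently of the right-hand side and the starting point, so that in exact arithmetic $\|e^{(j)}\|_{\Theta^{-1}}\le\varepsilon\|\bar r\|$ after*

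*(a) $O(\sqrt{\delta L}+L)$ iterations, with $G=I$;*

*(b) $O((\delta^2L^2/\sigma)^{1/3}+L)$ iterations, with at most $4\sigma$ nonzeros in $H$, for any prescribed $\sigma\ge\delta$.*

**Proof** Fix an integer $\nu\ge1$, put $k=\lceil\sqrt{\delta L/\nu}\,\rceil$, and apply Lemma 8 with $h=k\nu$. Then $Y$ has at most $2k\nu$ columns.

Suppose that $Y^T\zeta=0$. Both $\zeta_N$ and $\chi=\widetilde W^T\zeta_B$ then lie in the kernel of $\widetilde W_J$. By (18),

$$\|\widetilde W\zeta_N\|\le\rho\|\zeta_N\|,\qquad\|\chi\|^2=\zeta_B^T\widetilde W\chi\le\rho\|\zeta_B\|\|\chi\|.$$

The diagonal part of $T$ is $D^{-1}\preceq I$, so $\|T\zeta\|\le(1+\rho)\|\zeta\|$. With $S=T^TT$, the inequality $\|\zeta\|^4\le(\zeta^TS\zeta)(\zeta^TS^{-1}\zeta)$ and the first claim of Lemma 8 show that (9) holds with

$$R=I,\qquad\alpha=26^{-2},\qquad\beta=(1+\rho)^2.$$

Split $Y$ into at most $2k$ groups of at most $\nu$ columns. Theorem 2 gives $H$ such that $GS$ has at most $2k$ distinct eigenvalues outside $[\alpha,\beta]$, all above $\beta$. If $\nu=1$ or $Y$ is empty, the first paragraph of the proof of Theorem 2 shows that $G=I$ already has this property.

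Since $u_B^*=\bar r_B-v_B^*$, we have

$$\|e^{(j)}\|_{\Theta^{-1}}=\|D^{-1/2}(\zeta^{(j)}-\zeta^*)\|\le26\|\zeta^{(j)}-\zeta^*\|_S.$$

Also $\|\zeta^*\|_S=\|D^{-1/2}\bar r\|\le\|\bar r\|$. Hence (13) gives

$$\|e^{(2k+l)}\|_{\Theta^{-1}}\le52\exp\Bigl(-\frac l{13(1+\rho)}\Bigr)\|\bar r\|.$$

The required accuracy is reached with $l=O(L+\delta L/(k\nu))=O(L+k)$. The total is $O(\sqrt{\delta L/\nu}+L)$ iterations, and $\nu=1$ gives (a).

For (b), if $\sigma^2<\delta L$ then $\delta<L$, and (a) suffices. Otherwise take

$$\nu=\Bigl\lfloor\min\bigl\{(\sigma^2/(\delta L))^{1/3},\ \delta L\bigr\}\Bigr\rfloor\ge1.$$

This gives the stated count, and $H$ has at most $2k\nu^2\le4\sqrt{\delta L\nu^3}\le4\sigma$ nonzeros. □

The matrix $D$ differs from $I$ in only $O(\delta)$ entries. With $\sigma=\delta$, the method therefore stores $O(\delta)$ numbers beyond the basis factors and working vectors, and it needs $O(\delta^{1/3}L^{2/3}+L)$ iterations. By Lemma 1, close enough to a strictly complementary solution, $\delta$ in this count may be replaced by one plus the sum of the dimensions of the two optimal faces.

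## 8 Conclusions

We have strengthened the convergence theorem of [1] to an explicit rate that holds for every constraint matrix of full row rank and every positive scaling, after a change of basis and a sparse modification of the preconditioner. With at most $2n$ additional entries, the number of PCG iterations at fixed accuracy is $O(1+(d^2/n)^{1/3})$. A two-sided scaling replaces $d$ by the parameter $\delta$, which ties the iteration count near optimality to the degeneracy of the linear program.

Three questions remain open. We have not shown that the exponent $1/3$ is optimal. We do not know whether a comparable bound can hold in fixed precision. Finally, our preconditioner is built afresh for each $\Theta$, and practical use would require a cheap way to update it from one interior point iteration to the next.
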